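\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bW}{\overline{W}}
\newcommand{\bI}{\overline{I}}
\newcommand{\brho}{\overline{\rho}}
\newcommand{\Iavg}{I_{\rm avg}}
\newcommand{\Pmin}{P_{\min}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Matching the Best Frame-Based Priority Policy Beyond Light Traffic in Cognitive Radio Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cognitive radio uplink in which $N$ secondary users have individual average delay bounds and share an average interference budget. Ewaisha and Tepedelenlio\u{g}lu gave a policy whose sum delay is within $O(1/V)$ of the best frame-based priority policy. Their guarantee is for light traffic, and their search over $M$ power levels costs $O(MN2^N)$. We obtain the same gap at every strictly feasible load, with all constraints met. We assume that the statistics and a feasibility margin are known, and that a packet is at least six times the largest per-slot rate. The policy is computed in time $(2M)^K$ times a polynomial of fixed degree in the input length, $V$ and the inverse margin. Here $K$ depends only on a load bound and the spread of the mean service times. The policy gives each user two priorities, one for starting a packet and one for continuing it. With one priority per user, the underlying search has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$. For sufficiently many users with comparable arrival rates, nonvanishing load and bounded delay requirements, the new policy's sum delay is below the earlier optimum by a constant factor.
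\end{abstract}

\section{Introduction}

In an underlay cognitive radio system, secondary users (SUs) may transmit on the band of a primary user (PU) if they keep the interference at the PU below a given level. An SU near the PU can protect it by lowering its power. Its packets then hold the channel longer, which delays the other SUs as well. Delay guarantees therefore require the powers and the schedule to be chosen together.

Li and Neely \cite{LN} control delay and power in a nonpreemptive multiclass $M/G/1$ queue by choosing a priority list and one common power for each busy period. Since the power is common, the best list is found by sorting. Ewaisha and Tepedelenlio\u{g}lu \cite{ET} consider a slotted fading uplink with preemptive priorities and a separate power for each SU. The best list now depends on the powers, and the best powers depend on the list. Their DOAC policy uses a decoupled approximation of the delays and a dynamic program of complexity $O(MN2^N)$. Their Theorem 1 states that, in light traffic, DOAC meets the constraints and is within $C/V$ of the optimal sum delay, where $V$ is a control parameter. They also give a fast heuristic, supported by simulation. The longer paper \cite{ET2} adds an instantaneous interference constraint and uses the same decoupling for the average constraint.

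Joint choices of order and speed also arise elsewhere. For a finite batch of jobs, the problem is NP-hard with linear compression costs \cite{WYL}, and several versions have approximation schemes \cite{JKKW,MV}. Service depth and priority in a queue are designed jointly in \cite{EKT}. Disciplines that protect a job in service from some higher classes are classical \cite{AD,PE}. We are not aware of an earlier use of them to make power selection tractable.

This paper removes the light traffic assumption from the theorem of \cite{ET}. For a fixed load bound and spread of service times, it also removes the exponential dependence on $N$. Under the assumptions of Section \ref{Model}, the contributions are: i) a policy that meets all constraints and is within $\sum_i d_i/V$ of the optimum of \cite{ET} at every strictly feasible load, where $d_i$ are the delay bounds; ii) an algorithm that computes it in fully polynomial time when the load bound, the spread and the number of power levels are fixed; and iii) a proof that it beats that optimum by a constant factor for many comparable SUs. The benchmark throughout is the frame-based class of \cite{ET}. We do not claim optimality among all causal policies.

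The main idea is as follows. An ordinary preemptive list makes SUs of similar urgency interrupt one another. Removing these interruptions saves an amount that is quadratic in their load. The error from linearizing the power problem on a coarse grid is quadratic in the same load. The saving therefore pays for the error on a grid whose size depends on neither $N$ nor $V$. Around this idea we use known tools: conservation laws and the greedy rule \cite{SY}, linearization about guessed aggregates \cite{AKK}, rounding of basic solutions \cite{LST}, and multiplicative weights \cite{GK}.

Section \ref{Model} gives the model and the problem. Section \ref{Policy} presents the policy and proves its guarantees. Section \ref{Example} gives a numerical example, and Section \ref{Concl} concludes.

\section{System Model and Problem Statement}
\label{Model}

We use the model of \cite{ET}. A base station (BS) serves SUs $1,\dots,N$ on one channel, and at most one SU transmits in a slot.

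\subsection{Channel and Interference Model}

In slot $t$, SU $i$ has gain $\gamma_i^{(t)}$ to the BS and gain $g_i^{(t)}$, with mean $\overline g_i$, to the PU. The gains are i.i.d. over slots and independent across SUs, and $\gamma_i^{(t)}$ is not identically zero. At power $P\in\mathcal P$, the SU can send $\log_2(1+P\gamma_i^{(t)})\le\Rmax$ bits and causes interference $Pg_i^{(t)}$. The set $\mathcal P$ is either a set of $M$ levels or an interval. Its extreme values are $0<\Pmin\le\Pmax$.

\subsection{Queuing Model}

Packets reach SU $i$ at the starts of slots as an independent Bernoulli process of rate $\lambda_i>0$. Each SU sends its packets in order of arrival, at most one packet uses a slot, and an interrupted packet resumes where it stopped. The delay of a packet is the number of slots from its arrival slot through its last slot of service.

A packet has $L$ bits. In place of the assumption $L\gg\Rmax$ of \cite{ET}, we assume
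\begin{equation}\label{long}
L\ge 6\Rmax .
\end{equation}
Let $S_i(P)$ be the number of transmission slots a packet needs at power $P$, and put
\[
s_i(P)=\E S_i(P),\qquad \rho_i(P)=\lambda_is_i(P),\qquad a_i(P)=\lambda_i\E\binom{S_i(P)}2 .
\]
We omit $P$ when it is understood. Define
\[
s_0=\min_{i,P}s_i(P),\qquad \kappa=\max_{i,P}s_i(P)/s_0,\qquad \ell_i=\lambda_is_0 .
\]
As in \cite{ET}, the BS knows $\lambda_i$, $\overline g_i$ and the first two service moments. For running times, these are rational inputs at the power levels used.

\subsection{Frame-Based Policy}

A frame is an idle period, possibly empty, followed by a busy period. It ends when all buffers are empty at the end of a slot.

\begin{Def}
Give SU $i$ two entries. Entry $i^+$ holds its partly transmitted packet, if any, and entry $i^-$ holds its unstarted packets. A \emph{split list} is an ordering of the set $\Omega$ of all $2N$ entries in which $i^+$ precedes $i^-$ for every $i$. In each slot, the SU owning the first nonempty entry transmits its head-of-line packet. The list is \emph{plain} if each $i^+$ is immediately followed by $i^-$.
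\end{Def}

Plain lists are exactly the preemptive-resume priority lists of \cite{ET}. Every split list keeps each SU's packets in order.

A \emph{configuration} $\omega$ is a split list together with powers $(P_1,\dots,P_N)$. It is \emph{stable} if its load $\rho(\omega)=\sum_i\rho_i(P_i)$ is less than $1$. A policy chooses a stable configuration at the start of each frame, possibly at random and depending on the past, with finite expected frame lengths. It is \emph{plain} if it uses only plain lists.

\subsection{Problem Statement}

Over the first $k$ frames, divide the expected total delay of SU $i$ by its expected number of packets. Let $\bW_i$ be the upper limit of this ratio as $k\to\infty$. Define $\bI$ in the same way from the expected total interference and the expected number of slots. The optimum of the problem in \cite{ET} is
\begin{equation}\label{prob}
W^*=\inf\Big\{\sum_i\bW_i:\ \text{the policy is plain},\ \ \bI\le\Iavg,\ \ \bW_i\le d_i\ \forall i\Big\}.
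\end{equation}
We assume strict feasibility with a known margin $\delta\in(0,1)$: some plain policy has $\bI\le(1-\delta)\Iavg$ and $\bW_i\le(1-\delta)d_i$ for all $i$. In particular, $\sum_i\ell_i<1$. Put $D=\sum_id_i$, $\lambda_{\max}=\max_i\lambda_i$ and
\begin{equation}\label{rhobar}
\brho=\min\Big\{\sum_i\rho_i(\Pmin),\ \ 1-\frac1{1+24\kappa\lambda_{\max}D/\delta}\Big\}<1 .
\end{equation}
This load bound is not a further assumption. It enters the guarantees only through the running time.

\section{Proposed Policy}
\label{Policy}

We first derive exact delay formulas for the slotted system. They replace the light traffic approximation.

\begin{lma}\label{mom}
For every $i$ and $P$,
\[
\frac32\le\frac{\rho_i(s_i-1)}{a_i}\le2,\qquad \frac{\rho_is_0}3\le a_i\le\rho_is_i .
\]
\end{lma}
\begin{proof}
Let $m$ be the mean rate per slot, and let $\Sigma$ be the sum of the rates in the packet's $S_i$ slots. Then $L\le\Sigma<L+\Rmax$. The variance of one rate is at most $\Rmax m$. Wald's identities give $ms_i=\E\Sigma\ge L$ and $\E(\Sigma-mS_i)^2\le\Rmax ms_i$. Hence
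\begin{equation}\label{cv}
\frac{\sqrt{\operatorname{Var}S_i}}{s_i}\le\frac{\Rmax}{2L}+\sqrt{\frac{\Rmax}L}\le\frac12 .
\end{equation}
Since $s_i\ge6$, we have $\operatorname{Var}S_i\le s_i(s_i-1)/3$. Both claims follow from $2a_i=\lambda_i[s_i(s_i-1)+\operatorname{Var}S_i]$.
\end{proof}

Fix powers with load less than $1$. For $B\subseteq\Omega$, write $B^\pm=\{i:i^\pm\in B\}$ and
\begin{equation}\label{f}
f(B)=\frac{\sum_{i\in B^+}a_i+\sum_{i<l,\ i,l\in B^-}\rho_i\rho_l}{1-\sum_{i\in B^-}\rho_i}.
\end{equation}
Given an ordering of $\Omega$, let $\Delta_e=f(B\cup\{e\})-f(B)$, where $B$ is the set of entries before $e$.

\begin{lma}\label{delay}
If a stable configuration $\omega$ is used in every frame, the average delays and interference are
\begin{equation}\label{W}
W_i(\omega)=1+\frac{s_i-1}{a_i}\Delta_{i^+}+\frac{\Delta_{i^-}}{\rho_i},\qquad I(\omega)=\sum_i\rho_iP_i\overline g_i .
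\end{equation}
\end{lma}
\begin{proof}
The scheduler does not use the current gains. This gives the formula for $I$, and it lets us attach an independent service time to each packet on arrival. Service times have geometric tails, so the frame length has all moments and the stationary moments below are finite.

Let $B$ be a prefix of the list, so that $B^-\subseteq B^+$. Let $U_t$ be the remaining work in the entries of $B$ at the end of slot $t$. Let $A_t$ be the work arriving in slot $t$ at the SUs of $B^-$. Then
\[
U_t=U_{t-1}+A_t+S'_t-1,
\]
where $S'_t$ is defined as follows. If $U_{t-1}+A_t>0$, then $S'_t=0$. Otherwise, $S'_t$ is the service time of the packet started in slot $t$ by an SU of $B^+\setminus B^-$, or $1$ if there is no such packet. Therefore
\[
\binom{U_t}2+U_t=\binom{U_{t-1}}2+U_{t-1}A_t+\binom{A_t}2+\binom{S'_t}2 .
\]
Every packet of an SU in $B^+\setminus B^-$ starts in a slot of the second kind. Thus, in steady state,
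\[
\E\binom{S'_t}2=\sum_{i\in B^+\setminus B^-}a_i,\qquad
\E\binom{A_t}2=\sum_{i\in B^-}a_i+\sum_{i<l,\ i,l\in B^-}\rho_i\rho_l .
\]
Since $A_t$ is independent of $U_{t-1}$, we get $\E U_t=f(B)$. So $\Delta_e$ is the mean work in entry $e$.

A packet's service time is independent of its wait before starting. By Little's law, the mean of this wait is $\Delta_{i^-}/\rho_i$.

Let $\sigma$ be the total load of the SUs $l$ for which $l^-$ precedes $i^+$. After a slot in which SU $i$ transmits, all entries before $i^+$ are empty. If its packet is unfinished, it is next served $k$ slots later, where $k$ is the first time that the new work of those SUs equals $k-1$. Wald's identity gives $\E k=1/(1-\sigma)=\Delta_{i^+}/a_i$. The packet's first slot is followed by $S_i-1$ such intervals, whose lengths are independent of $S_i$. Adding the three contributions proves \eqref{W}.
\end{proof}

For a plain list, let $B$ be the prefix ending at $i^+$ and $\sigma=\sum_{l\in B^-}\rho_l$. Then \eqref{W} becomes
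\begin{equation}\label{Wplain}
W_i=1+\frac{s_i-1}{1-\sigma}+\frac{f(B)+\sigma}{1-\sigma-\rho_i}.
\end{equation}
A higher power cannot lengthen service on any gain sequence. By \eqref{Wplain}, raising powers in a plain configuration therefore increases no delay.

For weights $w_i>0$ and $\xi\ge0$, define
\[
\Psi(\omega)=\sum_iw_iW_i(\omega)+\xi I(\omega).
\]
Since $W_i\ge s_0$, we always have $\Psi(\omega)\ge s_0\sum_iw_i$.

\begin{lma}\label{mix}
(a) Every plain policy satisfies $\sum_iw_i\bW_i+\xi\bI\ge\inf\Psi(\omega)$, where the infimum is over stable plain configurations.

(b) Let $\omega_t$ be finitely many stable configurations, and let $\alpha_t>0$. Suppose each frame independently uses $\omega_t$ with probability proportional to $\alpha_t(1-\rho(\omega_t))$. Then $\bW_i$ and $\bI$ are the averages of $W_i(\omega_t)$ and $I(\omega_t)$ with weights proportional to $\alpha_t$.
\end{lma}
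\begin{proof}
Let $T(\omega)$ be the mean frame length under $\omega$. By the renewal-reward theorem, such a frame has expected interference $I(\omega)T(\omega)$. For SU $i$, it has $\lambda_iT(\omega)$ expected packets and expected total delay $\lambda_iW_i(\omega)T(\omega)$.

Over the first $k$ frames, all the ratios defining $\bW_i$ and $\bI$ are thus averages under one distribution on configurations, namely the expected usage weighted by $T$. This proves (a). The mean number of idle slots in a frame equals $(1-\rho(\omega))T(\omega)$ and does not depend on $\omega$. This proves (b).
\end{proof}

\subsection{Split-Priority Policy}

The policy is assembled from configurations with small $\Psi$. We first describe how to find one for given weights and a finite power set.

\emph{Indices.} Give $i^-$ the index $\theta_i=w_i/\rho_i$, and give $i^+$ the index $\beta_i=w_i(s_i-1)/a_i$. By Lemma \ref{mom}, $\frac32\theta_i\le\beta_i\le2\theta_i$. Sorting $\Omega$ by decreasing index therefore gives a split list, which we call the \emph{sorted list}. For $y\ge0$ and $z\in\mathbb R^3$, define
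\[
z_{iP}(y)=\Big(\rho_i\one(y<\theta_i),\ \frac{a_i}{s_0}\one(y<\beta_i),\ \frac{\rho_i^2}{s_0}\one(y<\theta_i)\Big),\qquad
\phi(z)=\frac{z_2+(z_1^2/s_0-z_3)/2}{1-z_1},
\]
with all quantities of SU $i$ evaluated at $P$. Each coordinate of $z_{iP}$ is nonincreasing and lies in $[0,\kappa^2\ell_i]$.

A \emph{fractional allocation} $x$ gives each SU a probability vector $(x_{iP})_P$. Its profile is $Z=\sum_{i,P}x_{iP}z_{iP}$, and its value is
\begin{equation}\label{F}
F(x)=\sum_iw_i+\xi\sum_{i,P}x_{iP}\rho_i(P)P\overline g_i+s_0\int_0^\infty\phi(Z(y))\,dy .
\end{equation}
We use $F$ only when $Z$ takes values in the box $\mathcal B=[0,(1+\brho)/2]\times[0,\kappa^2]^2$.

\emph{Bands.} Put $c_i=w_i/(\kappa\ell_i)$, $b=2\kappa$ and $y_j=b^j\min_ic_i$. Band $j$ consists of the SUs with $y_j\le c_i<y_{j+1}$. Let $J-1$ be the last nonempty band. At every power, both indices of an SU in band $j$ lie in $[y_j,y_{j+2})$.

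Let $Q_0=\lceil\log_{5/4}b^2\rceil$. Let $\mu_j$ be the sum of the $\ell_i$ in band $j$ after the $Q_0$ largest are omitted. Let $\Lambda_j$ be the sum of all $\ell_i$ in bands $j$ and higher. Put
\[
\Gamma=\sum_jy_j\mu_j^2 .
\]
None of these quantities depends on the power allocation.

\emph{Labels.} The integers $G$, $Q$ and $n$ below are fixed in the proof of Lemma \ref{oracle}. In each band, call the $Q_0+Q$ SUs with largest $\ell_i$ \emph{large} (all of them, if there are fewer), and call the others \emph{small}. A small SU in band $j$ has $\ell_i\le\mu_j/Q$. Write the profile of band $j$ as $Z_j=H_j+X_j$, where $H_j$ comes from its large SUs and $X_j$ from its small SUs. A label for band $j$ consists of
\begin{itemize}
\item a power for each large SU, which determines $H_j$;
\item vectors $v_{j1},\dots,v_{jG}\in(\mu_j/G)\{0,\dots,\lfloor\kappa^2G\rfloor\}^3$;
\item a vector $T_j\in(\Lambda_j/n)\{0,\dots,\lfloor\kappa^2n\rfloor\}^3$.
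\end{itemize}
The first coordinate of $T_0$ must be at most $\brho$. Profiles and vectors $T_j$ of bands outside $0,\dots,J-1$ are zero. An allocation \emph{fits} a sequence of labels if the large SUs use the labeled powers and, coordinatewise for all $j$ and $r$,
\begin{align}
v_{jr}&\le X_j(ry_{j+2}/G)\le v_{jr}+\mu_j/G,\label{fit1}\\
T_j&\le T_{j+1}+Z_j(0)\le T_j+\Lambda_j/n.\label{fit2}
\end{align}

Let $\hat X_j$ equal $v_{jr}$ on $[(r-1)y_{j+2}/G,\,ry_{j+2}/G)$ and vanish from $y_{j+2}$ on. Put $E_{-1}=[0,y_0)$ and $E_j=[y_j,y_{j+1})$ for $0\le j\le J$. On $E_j$, define the reference profile
\[
\hat Z=T_{j+1}+\sum_{k\in\{j-1,j\}}(H_k+\hat X_k).
\]
Let $\hat F$ be obtained from \eqref{F} by replacing the integrand on each $E_j$ with
\begin{equation}\label{lin}
\phi(\hat Z)+\nabla\phi(\hat Z)\cdot\sum_{k\in\{j-1,j\}}(X_k-\hat X_k).
\end{equation}
For fixed labels, $\hat F$ is affine in the allocation of the small SUs.

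\medskip\noindent\textbf{Algorithm 1} (input: weights $w,\xi$ and accuracy $\eps$):
\begin{enumerate}
\item Minimize $\hat F$ over label sequences and fitting allocations, taking a vertex of each band's linear program. Report failure if no allocation fits any sequence.
\item Take the SUs with fractional allocations one at a time. Give each the single power that minimizes $F$ with the other SUs fixed.
\item Return these powers and their sorted list.
\end{enumerate}

We now state the policy. Fix $V\ge1$ and put $\eps=\delta/(20V)$. If $\mathcal P$ is an interval, use only the levels $\Pmax(1+\eps)^{-k}\ge\Pmin$, $k=0,1,\dots$. Their number is
\begin{equation}\label{M}
M=O\big(1+(V/\delta)\log(\Pmax/\Pmin)\big).
\end{equation}
For a target sum delay $\tau$, let $h_0=I/\Iavg$, $h_i=W_i/d_i$ for $1\le i\le N$, and $h_{N+1}=\sum_iW_i/\tau$.

\medskip\noindent\textbf{Split-Priority (SP) Policy}:
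\begin{enumerate}
\item Before transmission begins, try $\tau=kD/(4V)$ for $k=1,2,\dots$ until Step 2 is completed.
\item Set $Y_0=\dots=Y_{N+1}=1$. In rounds $t=1,\dots,(N+2)\lceil2\eps^{-2}\ln(N+2)\rceil$, do the following.
\begin{enumerate}
\item Put $\nu=Y/\sum_mY_m$, $w_i=\nu_i/d_i+\nu_{N+1}/\tau$ and $\xi=\nu_0/\Iavg$, so that $\Psi=\sum_m\nu_mh_m$.
\item Run Algorithm 1 to get $\omega_t$. If it fails or $\Psi(\omega_t)>1-\eps$, abandon this $\tau$.
\item Put $\alpha_t=1/\max_mh_m(\omega_t)$, and multiply each $Y_m$ by $1+\eps\alpha_th_m(\omega_t)$.
\end{enumerate}
\item In each frame, independently use $\omega_t$ from the completed run with probability proportional to $\alpha_t(1-\rho(\omega_t))$.
\end{enumerate}
After the initial computation, the BS makes one random draw per frame and scans $2N$ entries per slot.

\subsection{Motivation and Performance of SP}

The next lemma quantifies the saving from splitting the priorities.

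\begin{lma}\label{sort}
Let $x$ assign a single power to each SU, with load at most $(1+\brho)/2$. Let $\omega$ use these powers with the sorted list, and let $\omega'$ use them with any plain list. Then
\[
F(x)=\Psi(\omega)\le\Psi(\omega')-\frac{s_0\Gamma}{24Q_0}.
\]
\end{lma}
\begin{proof}
By \eqref{W},
\begin{equation}\label{idx}
\sum_iw_iW_i=\sum_iw_i+\sum_i(\beta_i\Delta_{i^+}+\theta_i\Delta_{i^-}).
\end{equation}
For the sorted list, summation by parts turns the last sum into $\int_0^\infty f(B_y)\,dy$, where $B_y$ is the set of entries with index above $y$. Since $f(B_y)=s_0\phi(Z(y))$, we get $\Psi(\omega)=F(x)$.

The numerator in \eqref{f} and the reciprocal of the denominator are both nonnegative, nondecreasing and supermodular on $2^\Omega$. So their product $f$ is supermodular. Suppose $e$ is immediately before $e'$ and follows the prefix $B$. Exchanging them decreases the right side of \eqref{idx} by the index of $e'$ minus the index of $e$, multiplied by
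\[
f(B\cup\{e,e'\})-f(B\cup\{e\})-f(B\cup\{e'\})+f(B)\ge0 .
\]
For $e=i^-$ and $e'=l^+$, this second difference is at least $\rho_ia_l$. Sort the list of $\omega'$ by adjacent exchanges, so that each inverted pair is exchanged once. This gives
\begin{equation}\label{save}
\Psi(\omega')-\Psi(\omega)\ge\sum_{i\text{ before }l\text{ in }\omega'}(\beta_l-\theta_i)^+\rho_ia_l .
\end{equation}

Divide band $j$ into $Q_0$ cells, in each of which the values $\theta_i$ differ by a factor of at most $5/4$. For $i,l$ in one cell, $\beta_l-\theta_i\ge\theta_l/4\ge y_j/4$. By Lemma \ref{mom}, the pair contributes at least $s_0y_j\ell_i\ell_l/12$ to \eqref{save}, whichever comes first.

If the $\ell_i$ of a cell have sum $m$ and maximum $m'$, then $\sum_{i<l}\ell_i\ell_l\ge m(m-m')/2\ge(m-m')^2/2$. The numbers $m-m'$ add up to at least $\mu_j$ over the cells. By the Cauchy--Schwarz inequality, band $j$ contributes at least $s_0y_j\mu_j^2/(24Q_0)$.
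\end{proof}

Half of this saving pays for the errors that Algorithm 1 makes on the small SUs.

\begin{lma}\label{oracle}
There is a number $K$, bounded by a polynomial in $\kappa$ and $1/(1-\brho)$, with the following property. For $\eps\in(0,1)$, Algorithm 1 runs in time $(2M)^K$ times a polynomial of absolute degree in its input length and $1/\eps$. Any configuration it returns is stable. If $\omega'$ is a plain configuration on the $M$ levels with $\rho(\omega')\le\brho$, then the algorithm returns an $\omega$ with
\begin{equation}\label{orc}
\Psi(\omega)\le(1+\eps)\Psi(\omega')-\frac{s_0\Gamma}{48Q_0}.
\end{equation}
\end{lma}
\begin{proof}
Below, $C$ denotes quantities bounded by fixed polynomials in $\kappa$ and $1/(1-\brho)$. They do not depend on $G$, $Q$ or $n$. The first and second derivatives of $\phi$ on $\mathcal B$ are at most $C$ in norm. We require
\begin{equation}\label{room}
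\frac Jn\le\frac{1-\brho}4,\qquad\frac{(3G+3)\kappa}Q\le\frac{1-\brho}4 .
\end{equation}

\emph{Step 1: linearization.} Let $x$ fit a label sequence. Summing \eqref{fit2} gives
\begin{equation}\label{tot}
0\le\sum_{k\ge j}Z_k(0)-T_j\le J\Lambda_j/n .
\end{equation}
Hence the load of $x$, which is the first coordinate of $Z(0)$, is at most $\brho+J/n$. So $Z$ takes values in $\mathcal B$.

Each coordinate of $X_j$ is nonincreasing and at most $\kappa^2\mu_j$. By \eqref{fit1}, each coordinate of $X_j-\hat X_j$ lies in $[0,\kappa^2\mu_j]$ and has integral at most $(\kappa^2+1)\mu_jy_{j+2}/G$. Therefore
\begin{equation}\label{L2}
\int_0^\infty|X_j-\hat X_j|^2\,dy\le Cy_j\mu_j^2/G .
\end{equation}

On $E_j$, bands $k>j$ contribute the constants $Z_k(0)$ to $Z$, and bands $k<j-1$ contribute nothing. Thus $Z=\hat Z+u+u'$ there, where
\[
u=\sum_{k\in\{j-1,j\}}(X_k-\hat X_k),\qquad u'=\sum_{k>j}Z_k(0)-T_{j+1}.
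\]
The three terms are nonnegative, so $\hat Z$ and $\hat Z+u$ also lie in $\mathcal B$. By Taylor's theorem, $\phi(Z)$ differs from \eqref{lin} by at most $C(|u|^2+|u'|)$. The length of $E_j$ is at most $y_{j+1}$, and $b\ge2$ gives
\[
\sum_{j\ge0}y_j\Lambda_j\le2\sum_i\ell_ic_i\le2\sum_iw_i .
\]
Also, $\phi(Z)=0$ from $y_{J+1}$ on. Integrating and using \eqref{tot} and \eqref{L2}, we obtain
\begin{equation}\label{err}
|F(x)-\hat F(x)|\le Cs_0\Big(\frac\Gamma G+\frac Jn\sum_iw_i\Big).
\end{equation}

\emph{Step 2: rounding.} For fixed labels, minimizing $\hat F$ separates into one linear program per band. Besides nonnegativity and one equation per small SU, it has $3G+3$ two-sided constraints. At a vertex, the number of positive variables is at most the number of small SUs plus $3G+3$. So at most $3G+3$ SUs in the band are fractional.

Any reallocation of these SUs changes the total load by at most $(3G+3)\kappa\sum_j\mu_j/Q$. By \eqref{room}, all profiles met during rounding stay in $\mathcal B$. In particular, the output is stable.

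Suppose a fractional SU $i$ in band $j$ is given a random power with law $(x_{iP})_P$. The change in $Z$ has mean zero, has norm at most $C\ell_i$, and vanishes from $y_{j+2}$ on. The interference term of $F$ is linear. By Taylor's theorem, the expected increase of $F$ is at most $Cs_0y_j\ell_i^2$, and the best power does no worse. The small SUs of band $j$ satisfy $\sum\ell_i^2\le\mu_j^2/Q$. So rounding increases $F$ by at most $Cs_0\Gamma/Q$ in total.

\emph{Step 3: comparison.} Let $x'$ be the power allocation of $\omega'$. It fits a label sequence: round down in \eqref{fit1}, and round down in \eqref{fit2} successively for $j=J-1,\dots,0$. The first coordinate of the resulting $T_0$ is at most $\rho(\omega')\le\brho$. Apply \eqref{err} to $x'$ and to the minimizer of $\hat F$, and add the rounding error. With the identity in Lemma \ref{sort}, this gives
\[
\Psi(\omega)\le F(x')+Cs_0\Big(\frac\Gamma G+\frac\Gamma Q+\frac Jn\sum_iw_i\Big).
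\]
For this $C$, take $G=\lceil96CQ_0\rceil$. Then take the least integers $Q\ge G$ and $n\ge CJ/\eps$ that satisfy \eqref{room}. Lemma \ref{sort} and $s_0\sum_iw_i\le\Psi(\omega')$ now give \eqref{orc}. Note that $G$ and $Q$ depend only on $\kappa$ and $\brho$.

\emph{Step 4: running time.} A band has at most
\[
M^{Q_0+Q}(\kappa^2G+1)^{3G}(\kappa^2n+1)^3
\]
labels. The reference profile on $E_j$ depends only on labels $j-1,j,j+1$. The variables of band $k$ enter \eqref{lin} only on $E_k\cup E_{k+1}$, so its linear program depends only on labels $k-1,\dots,k+2$.

The minimum of $\hat F$ for given labels is thus a sum of terms that each involve at most four consecutive labels. Give a term the value $+\infty$ if its program is infeasible or its reference profile leaves $\mathcal B$. By Step 1, this excludes no sequence that has a fitting allocation. Dynamic programming over the bands minimizes the sum by examining quadruples of consecutive labels. All integrands are step functions, and $J$ is polynomial in the input length. The stated time bound follows.
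\end{proof}

\begin{thm}\label{main}
Assume \eqref{long}, and let \eqref{prob} be strictly feasible with margin $\delta$. For every $V\ge1$, the SP policy satisfies $\bI\le\Iavg$, $\bW_i\le d_i$ for all $i$, and
\begin{equation}\label{gap}
\sum_{i=1}^N\bW_i\le W^*+\frac DV .
\end{equation}
It is computed in time $(2M)^K$ times a polynomial of absolute degree in the input length and $V/\delta$. Here $K$ is bounded by a polynomial in $\kappa$ and $1/(1-\brho)$. For an interval of powers, $M$ is given by \eqref{M}.
\end{thm}
\begin{proof}
\emph{A completed run gives a feasible policy.} Put $\alpha=\sum_t\alpha_t$ and $u=\max_m\sum_t\alpha_th_m(\omega_t)$. Each round adds $1$ to at least one of these $N+2$ sums, so $u\ge2\eps^{-2}\ln(N+2)$. Round $t$ multiplies $\sum_mY_m$ by at most $\exp(\eps(1-\eps)\alpha_t)$. Since $1+\eps r\ge(1+\eps)^r$ for $r\in[0,1]$, some final $Y_m$ is at least $(1+\eps)^u$. Hence
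\[
u(\eps-\eps^2/2)\le\ln(N+2)+\eps(1-\eps)\alpha\le u\eps^2/2+\eps(1-\eps)\alpha ,
\]
which gives $u\le\alpha$. By Lemma \ref{mix}(b), the policy meets all constraints and has $\sum_i\bW_i\le\tau$.

\emph{Large enough targets are never abandoned.} Put
\[
\tau^*=\frac{W^*+D/(4V)}{1-4\eps}.
\]
Suppose $\tau\ge\tau^*/(1+\eta)$ with $\eta\in[0,1]$. Here we need only $\eta=0$; a positive $\eta$ is used in Theorem \ref{many}. Fix a round and put $w_0=\nu_{N+1}/\tau$.

\emph{Case A:} $w_0<\delta/(4D)$. Apply Lemma \ref{mix}(a) to the strictly feasible policy, with each $w_i$ increased by $\delta/(4D)$. That policy's weighted cost is at most $1-\delta+\delta/2<1-3\eps$. So some stable plain $\omega'$ satisfies
\[
\Psi(\omega')+\frac\delta{4D}\sum_iW_i(\omega')<1-3\eps .
\]

\emph{Case B:} $w_0\ge\delta/(4D)$. Take a feasible plain policy with sum delay at most $W^*+\eps D$. Average its performance with that of the strictly feasible policy, giving the latter weight $4\eps/\delta=1/(5V)$. In this average, $h_0,\dots,h_N$ are at most $1-4\eps$. The sum delay is at most $W^*+D/(4V)$, so $h_{N+1}\le(1+\eta)(1-4\eps)$. Applying Lemma \ref{mix}(a) to both policies gives a stable plain $\omega'$ with
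\[
\Psi(\omega')<(1+\eta)(1-3\eps).
\]

In both cases, $\sum_iW_i(\omega')\le8D/\delta$. By Lemmas \ref{mom} and \ref{delay}, $\rho_iW_i\ge\Delta_{i^+}+\Delta_{i^-}$. With $\rho=\rho(\omega')$, this yields
\[
\kappa\lambda_{\max}s_0\sum_iW_i(\omega')\ge f(\Omega)\ge\frac{s_0\rho}{3(1-\rho)} .
\]
Hence $\rho/(1-\rho)\le24\kappa\lambda_{\max}D/\delta$, and so $\rho\le\brho$.

If $\mathcal P$ is an interval, round the powers of $\omega'$ up to the grid. The load and the delays do not increase, and the interference grows by a factor of at most $1+\eps$. Since $(1+\eps)^2(1-3\eps)\le1-\eps$, Lemma \ref{oracle} gives
\begin{equation}\label{cases}
\Psi(\omega_t)\le
\begin{cases}
1-\eps&\text{in Case A},\\
(1+\eta)(1-\eps)-s_0\Gamma/(48Q_0)&\text{in Case B}.
\end{cases}
\end{equation}
With $\eta=0$, no target $\tau\ge\tau^*$ is abandoned.

The accepted target is therefore at most $\tau^*+D/(4V)$. Using $W^*\le D$ and $1/(1-4\eps)\le1+5\eps\le1+1/(4V)$, we get
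\begin{equation}\label{tau}
\tau^*\le W^*+\frac{9D}{16V}.
\end{equation}
This proves \eqref{gap}. At most $8V$ targets are tried, each with polynomially many rounds. Each $Y_m$ is a product of polynomially many rationals of polynomial length. The time bound follows from Lemma \ref{oracle}.
\end{proof}

Theorem \ref{main} places no restriction on the traffic beyond strict feasibility. For a fixed finite power set, $\kappa$ and $\brho$ affect only a constant factor in the running time. For an interval, they also affect the degree in $V/\delta$, but not the degree in $N$.

The proof did not use the remaining half of the saving. With many comparable SUs, that half makes the gap negative.

\begin{thm}\label{many}
Fix $A\ge1$, $\kappa$ and $\delta$. There are $c>0$, $V$ and $N_0$, depending only on these three numbers, with the following property. Suppose the assumptions of Theorem \ref{main} hold, $N\ge N_0$, and
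\[
\frac1{AN}\le\lambda_is_0\le\frac AN,\qquad d_i\le As_0\qquad\text{for all }i.
\]
Then the SP policy meets all constraints and has $\sum_i\bW_i\le(1-c)W^*$. Moreover, $K$ is bounded in terms of $A$, $\kappa$ and $\delta$.
\end{thm}
\begin{proof}
The claim about $K$ follows from $\lambda_{\max}D\le A^2$ and \eqref{rhobar}.

Consider Case B above, with any $\eta\in[0,1]$. There $s_0w_i\ge\delta/(4AN)$ for all $i$, and $s_0\sum_iw_i\le\Psi(\omega')\le2$. At least $N/2$ SUs therefore have $s_0w_i\le4/N$, and these SUs satisfy
\[
\frac\delta{4\kappa A^2}\le s_0c_i\le\frac{4A}\kappa .
\]
They occupy at most $J_0=2+\lceil\log_b(16A^3/\delta)\rceil$ bands. Some band $j$ contains at least $N/(2J_0)$ of them, and it has $s_0y_j\ge\delta/(4\kappa A^2b)$. If $N\ge N_0=4J_0Q_0$, then $\mu_j\ge1/(4AJ_0)$. Thus
\[
\frac{s_0\Gamma}{48Q_0}\ge\eta_0:=\frac1{48Q_0}\cdot\frac\delta{4\kappa A^2b}\cdot\frac1{(4AJ_0)^2}.
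\]
Take $\eta=\eta_0$ in \eqref{cases}. Then no target $\tau\ge\tau^*/(1+\eta_0)$ is abandoned. By \eqref{tau},
\[
\sum_i\bW_i\le\frac{W^*}{1+\eta_0}+\frac DV .
\]
Finally, $D\le ANs_0\le AW^*$. Taking $V=4A/\eta_0$ proves the claim with $c=\eta_0/4$.
\end{proof}

\subsection{Complexity with Plain Lists}

Lemma \ref{oracle} competes with plain lists but returns a split list. The next result shows that this freedom is needed.

\begin{prop}\label{hard}
Unless $\mathrm P=\mathrm{NP}$, no algorithm polynomial in the input length and $1/\eps$ finds a plain configuration whose $\Psi$ is within a factor $1+\eps$ of the plain minimum. This holds even if \eqref{long} is satisfied, $M=2$, $\kappa\le2$, and every load is at most $1/2$.
\end{prop}
\begin{proof}
Notation introduced here is local to this proof. We reduce from Exact Cover by 3-Sets, which is NP-complete \cite{GJ}. We may assume that every element lies in some triple.

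Form a graph on vertices $1,\dots,n$, listing a source first, then the triples, then the elements. Join the source to each triple by an arc of size $3$, and each triple to its elements by arcs of size $1$. Prescribe net outflow $0$ at each triple, $-1$ at each element, and the number of elements at the source. An exact cover exists if and only if some set of arcs, each carrying its full size, has these net outflows.

Let arc $i$ go from $u_i$ to $v_i>u_i$ with size $p_i$, and put $p=\sum_ip_i$. Set $z_i=v_i$ if the arc is chosen and $z_i=u_i$ otherwise. For $m=0,\dots,n-1$ and $y\in[m,m+1)$, let $q(y)$ be $\sum_{u_i>m}p_i$ plus the total prescribed outflow of vertices $1,\dots,m$. Define
\[
R(z)=\frac12\int_0^n\Big(\sum_ip_i\one(y<z_i)-q(y)\Big)^2dy .
\]
The expression being squared is the error in the flow across the cut after vertex $m$. So $R=0$ for an exact cover, and $R\ge1/2$ otherwise. Let $\overline q_i\in[0,2p]$ be the mean of $q$ on $[u_i,v_i]$. Expanding gives
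\[
R(z)=\Phi(z)-\sum_ip_i\overline q_iz_i+\text{const},\qquad\Phi(z)=\frac12\sum_{i,l}p_ip_l\min(z_i,z_l).
\]

Let $\eta=1/(C_0n^2p^3)$ for a large absolute integer $C_0$. Take $L=\eta^{-4}$, $\mathcal P=\{1,2\}$ and $\xi=1$. Arc $i$ becomes an SU with $w_i=p_i$ and $\lambda_i=\eta^2p_i/L$. Put $m_i=\lfloor1/(\eta(v_i-u_i))\rfloor$. The SU's direct gain is $2^{m_i}$ with probability $1/(m_i(1-\eta u_i))$, and zero otherwise. Its service times are negative binomial, with moments computable in polynomial time.

Let power $2$ mean that the arc is chosen. The nonzero rates at the two powers are $m_i$ and $m_i+1$, up to $O(2^{-m_i})$. With \eqref{cv}, this gives
\[
t_i:=s_i/L=1-\eta z_i+O(\eta^2n^2),\qquad a_i=\tfrac12L\eta^2p_it_i^2\,(1+O(\eta^3)).
\]
The stated restrictions hold for large $C_0$. By \eqref{Wplain},
\[
\frac1L\sum_iw_iW_i=\sum_ip_it_i+\eta^2\Big[\sum_{l\text{ before }i}p_ip_l\big(t_it_l+\tfrac12t_l^2\big)+\frac12\sum_ip_i^2t_i^2\Big]+O(\eta^4p^3).
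\]
Here $t_it_l+t_l^2/2=3/2-\eta(z_i+2z_l)+O(\eta^2n^2)$. Listing the SUs by decreasing $z_i$ minimizes the first-order term for every pair. The minimum of the last display over plain lists is therefore
\[
\text{const}+\sum_ip_it_i+\eta^3\Big[\Phi(z)-\sum_ip_i(2p-p_i/2)z_i\Big]+O(\eta^4n^2p^3).
\]

Choose $\overline g_i$ so that changing SU $i$ from power $1$ to power $2$ increases $I/L$ by
\[
p_i\big(t_i(1)-t_i(2)\big)+\eta^3p_i(v_i-u_i)(2p-p_i/2-\overline q_i).
\]
This number and $2s_i(2)-s_i(1)$ are positive, so $\overline g_i>0$. For fixed powers, the minimum of $\Psi/L$ over plain lists is now a constant plus $\eta^3R(z)$, with error at most $\eta^3/8$ when $C_0$ is large. Also, $\Psi/L=O(p)$. If an exact cover exists, an approximation with $\eps$ a small constant multiple of $\eta^3/p$ must have $R<1/2$, and hence finds one.
\end{proof}

\section{Numerical Example}
\label{Example}

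The saving can be read directly from \eqref{W}, without simulation. Take $N$ identical SUs with one power level, a constant service time $s$ and total load $\rho$. All plain lists then have the same sum delay. As $N\to\infty$, $f(\Omega)$ tends to $f_\infty=\rho(s-1+\rho)/(2(1-\rho))$. The mean delay per SU under a plain list and under the sorted list with equal weights tends, respectively, to
\[
1+\frac{f_\infty}\rho+\frac{s-1}{2\rho}\ln\frac1{1-\rho}\qquad\text{and}\qquad1+\frac{f_\infty}\rho+\frac{s-1}2 .
\]
For $s=11$, the values in slots are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Load $\rho$&$0.2$&$0.5$&$0.8$\\\hline
Plain list&$12.95$&$18.43$&$38.06$\\
Sorted split list&$12.38$&$16.50$&$33.00$\\\hline
\end{tabular}
\end{center}

\section{Conclusion}
\label{Concl}

We extended the $O(1/V)$ guarantee of \cite{ET} from light traffic to every strictly feasible load, assuming known statistics, a known feasibility margin and $L\ge6\Rmax$. The SP policy keeps one power per SU in each frame and sends each SU's packets in order. Its scheduling rule differs from that of \cite{ET} only in giving a started packet a priority of its own. The resulting saving replaces the factor $2^N$ in the search by $(2M)^K$ times a polynomial, where $K$ depends only on the load bound and the spread of the service times. Under the conditions of Theorem \ref{many}, it also lowers the sum delay below the earlier optimum by a constant factor.

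Our bound on $K$ is large and grows as the load bound approaches one, so the running time result is a theoretical one. It remains open whether a fully polynomial bound holds uniformly in the load, and whether a similar guarantee holds against policies that react to the current gains.

\begin{thebibliography}{99}
\bibitem{ET} A. Ewaisha and C. Tepedelenlio\u{g}lu, ``Delay optimal joint scheduling-and-power-control for cognitive radio uplinks,'' arXiv:1612.07394, 2016.
\bibitem{ET2} A. Ewaisha and C. Tepedelenlio\u{g}lu, ``Joint scheduling and power-control for delay guarantees in heterogeneous cognitive radios,'' arXiv:1602.08010, 2016.
\bibitem{LN} C.-P. Li and M. J. Neely, ``Delay and power-optimal control in multi-class queueing systems,'' arXiv:1101.2478, 2011.
\bibitem{WYL} G. Wan, B. P.-C. Yen and C.-L. Li, ``Single machine scheduling to minimize total compression plus weighted flow cost is NP-hard,'' \emph{Inf. Process. Lett.}, vol. 79, no. 6, 2001.
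\bibitem{JKKW} A. Janiak, M. Y. Kovalyov, W. Kubiak and F. Werner, ``Positive half-products and scheduling with controllable processing times,'' \emph{Eur. J. Oper. Res.}, vol. 165, no. 2, 2005.
\bibitem{MV} N. Megow and J. Verschae, ``Dual techniques for scheduling on a machine with varying speed,'' arXiv:1211.6216, 2012.
\bibitem{EKT} A. N. Elmachtoub, Y. Kanoria and J. Y. Tan, ``Joint service depth and priority design in queueing systems,'' arXiv:2610.33334, 2026.
\bibitem{AD} I. Adiri and I. Domb, ``A single server queueing system working under mixed priority disciplines,'' \emph{Oper. Res.}, vol. 30, no. 1, 1982.
\bibitem{PE} M. Paterok and M. Ettl, ``Sojourn time and waiting time distributions for M/GI/1 queues with preemption-distance priorities,'' \emph{Oper. Res.}, vol. 42, no. 6, 1994.
\bibitem{SY} J. G. Shanthikumar and D. D. Yao, ``Multiclass queueing systems: polymatroidal structure and optimal scheduling control,'' \emph{Oper. Res.}, vol. 40, 1992.
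\bibitem{AKK} S. Arora, D. Karger and M. Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' \emph{J. Comput. Syst. Sci.}, vol. 58, 1999.
\bibitem{LST} J. K. Lenstra, D. B. Shmoys and \'E. Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Math. Program.}, vol. 46, 1990.
\bibitem{GK} N. Garg and J. K\"onemann, ``Faster and simpler algorithms for multicommodity flow and other fractional packing problems,'' \emph{SIAM J. Comput.}, vol. 37, 2007.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}
\end{document}
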